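# Online Median within a Factor of 3 Using Eigenvector Sampling and a Falling Lagrangian Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The online median problem asks for a single ordering of the facilities whose first $k$ entries form a good $k$-median solution for every $k$. We give a randomized polynomial time algorithm for the metric case. For each $k$, the expected cost of its first $k$ facilities is at most $2+\sqrt5<4.24$ times the optimum of the standard $k$-median LP. If every city is also a candidate facility, the factor is 3. The best previous randomized ratio was $2e\approx 5.44$ with exponential running time, and about $9.44$ in polynomial time. The algorithm repeatedly draws a city from an approximate leading eigenvector of a matrix of savings, and opens the facility nearest to that city. The eigenvalue acts as the Lagrangian price of a facility.

## 1 Introduction

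In the metric $k$-median problem, $k$ facilities must be opened so as to minimize the total distance from cities to their nearest open facilities. Jain and Vazirani [9] approached it by replacing the bound $k$ with a price on each facility. Their method rests on the principle that a lower price should lead to more open facilities. However, the solutions found at different prices need not be related, and no price need yield exactly $k$ facilities. They asked whether their algorithm could be modified to open exactly $k$, which would give a factor of 3.

For one value of $k$, this obstacle is now well understood. Archer, Rajagopalan and Shmoys [1] obtained the factor 3 in exponential time. Polynomial time algorithms have since reached $2+\epsilon$ [3, 7], and a recent preprint [14] reaches the hardness threshold $1+2/e$ up to $\epsilon$. All of these compute a new solution for each $k$.

The strongest form of the pricing principle would be a single process in which the price falls, facilities open one at a time, none is ever closed, and every intermediate solution is good. Producing such a sequence is the *online median* problem of Mettu and Plaxton [13], also called the incremental median problem. It is listed in [9] among the applications of the primal-dual idea. A randomized ordering is *$c$-competitive* if, for each $k$, the expected cost of its first $k$ facilities is at most $c$ times the optimal $k$-median cost.

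Mettu and Plaxton gave the first constant ratio, just under 30. Chrobak, Kenyon, Noga and Young [5], and independently Lin, Nagarajan, Rajaraman and Williamson [12], obtained 8 deterministically and $2e$ with randomization, given optimal solutions for all $k$. Chrobak and Hurand [4] improved the 8 to $2+4\sqrt2$. These constructions choose solutions of geometrically increasing cost and project them into one another. In polynomial time their ratios are multiplied by the guarantee of a $k$-median subroutine. Even with [14], the randomized ratio is then $2e(1+2/e)\approx 9.44$. We know of no better bounds. No ratio below 2 is possible.

We obtain the ratio $2+\sqrt5$ in polynomial time, and the ratio 3 when every city is a candidate facility (Theorem 9). Both improve on the best bound previously known even without a limit on running time. Both hold against the LP-relaxation, although the algorithm never solves an LP. Thus, when cities are candidate facilities, the factor 3 sought in [9] is attained in expectation for all $k$ by one nested sequence.

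The algorithm has one rule: *draw each city with probability proportional to the saving that it expects from the draw.* This circular rule is an eigenvector equation. It may be compared with $k$-means++ [2], which draws a city in proportion to its current cost and loses a factor logarithmic in $k$ (see also [11]).

Several ingredients of the analysis come from earlier work. Charging a sampled city to the optimal cluster containing it is as in [2]. Following a shrinking fractional solution, together with each city's distance to the open facilities, is as in the iterative rounding of Byrka et al. [3]. The level at which nearby cities pay for a facility comes from the dual growth of [9] and the radii of [13]. Summing an inequality over the cities of one cluster recalls the greedy analysis of Jain et al. [8]. To our knowledge, the sampling rule and the price-dependent potential of Section 3 are new.

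## 2 The online median problem

Let $F$ (facilities) and $C$ (cities) be nonempty, possibly overlapping subsets of a finite metric space with distance $d$. City $j$ has a demand $w_j>0$, and all data are rational. For nonempty $S\subseteq F$, let
$$\mathrm{cost}(S)=\sum_{j\in C}w_j\,d(j,S).$$
Write $n=|C|$, $W=\sum_j w_j$, $w_{\min}=\min_j w_j$ and $(u)_+=\max(u,0)$. We assume $n\ge2$, since one city is a trivial case. Let $\Delta$ be the least distance between two distinct cities.

We compare against the optimum $\mathrm{LP}(k)$ of the standard relaxation:

$$\begin{aligned}\text{minimize}\quad&\sum_{i\in F,\,j\in C}w_j\,d(i,j)\,x_{ij}\\ \text{subject to}\quad&\forall j\in C:\ \sum_{i\in F}x_{ij}=1\\ &\forall i\in F,\ j\in C:\ 0\le x_{ij}\le y_i\\ &\sum_{i\in F}y_i\le k\end{aligned}\tag{1}$$

For each city $s$, fix a nearest facility $\pi(s)$. The two cases of our result are treated together, using the following constants:

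| | $\rho$ | $a$ | $c=1+\rho(1+a)$ |
|---|---|---|---|
| $C\subseteq F$ | $1$ | $1$ | $3$ |
| otherwise | $2$ | $(\sqrt5-1)/2$ | $2+\sqrt5$ |

Put $\beta=a(1+a)$. In both cases $\beta\rho=2$ and $\rho a\ge1$. For every facility $i$ and all cities $j,s$,
$$d(j,\pi(s))\le d(i,j)+\rho\,d(i,s).\tag{2}$$
This follows from the triangle inequality, because $d(s,\pi(s))$ is at most $d(i,s)$, and is zero when $C\subseteq F$.

### 2.1 The high level idea

Fix $k$ and an optimal solution. Each time the algorithm opens a facility, we will cancel one facility of that solution, so that none remains after $k$ rounds. Suppose the algorithm draws a city $s$ and opens $\pi(s)$. If the optimal facility serving $s$ is still present, we cancel it, and $\pi(s)$ takes over its cluster. Otherwise the draw is wasted, and we must cancel some unrelated facility.

Let $\lambda$ be the expected saving of the round. If cities are drawn in proportion to their expected savings, then $\lambda$ is the leading eigenvalue of a nonnegative matrix. This makes $\lambda$ an upper bound on what any one optimal facility is worth. Moreover, the probability of a wasted draw, multiplied by $\lambda$, is exactly the expected saving of the cities whose facilities were already cancelled. So wasted draws pay for themselves.

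The remaining difficulty is that the draw may favor the outlying cities of a cluster. We handle this by choosing carefully what a facility is "worth". At a fixed price $\lambda$, a suitably weighted sum of the cities' current distances absorbs the bias exactly. A reserve, proportional to the cost of the cluster, pays for changing the weights as the price falls.

### 2.2 The algorithm

For nonempty $S\subseteq F$, define the $n\times n$ *savings matrix* $M(S)$ by
$$M(S)_{js}=w_j\big(d(j,S)-d(j,\pi(s))\big)_+ .$$
This entry is what city $j$ saves if $\pi(s)$ is opened. Let $r(S)$ be the spectral radius of $M(S)$.

We use three standard facts about a nonnegative matrix $M$ with spectral radius $r$ [10, Chapter 8]:

- The radius $r$ does not decrease when entries of $M$ increase.
- The matrix $M$ has a nonzero nonnegative left eigenvector with eigenvalue $r$.
- For $\lambda>0$, we have $\lambda>r$ if and only if $\lambda I-M$ is invertible and $(\lambda I-M)^{-1}\mathbf 1$ is entrywise positive.

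To keep all numbers rational, we use a price slightly above $r(S)$. Let
$$\varepsilon=\frac{w_{\min}^2\,\Delta}{2n^2W}.$$

**Algorithm 1**

*Round 1.* Draw a city $s$ with probability $w_s/W$, and set $S_1=\{\pi(s)\}$.

*Round $t+1$, for $t=1,\dots,n-1$.* Let $\lambda_t$ be the least integer multiple of $\varepsilon$ that is strictly larger than $r(S_t)$. Compute
$$v=(\lambda_tI-M(S_t))^{-1}\mathbf 1,\qquad \mu=v/\|v\|_1 .$$
Draw a city $s$ with probability $\mu_s$, and set $S_{t+1}=S_t\cup\{\pi(s)\}$.

*Output.* List the drawn facilities in order of first appearance, then the rest of $\pi(C)$, then the rest of $F$.

Let $P_k$ denote the set of the first $k$ facilities in the output. For $k\le\min(n,|F|)$ it contains $S_k$.

**Lemma 2** *The prices $\lambda_t$ are nonincreasing. In round $t+1$, the vector $\mu$ is positive and satisfies $M(S_t)\mu\le\lambda_t\mu$. Conditioned on the earlier rounds,*
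$$E[\mathrm{cost}(S_t)-\mathrm{cost}(S_{t+1})]\ge\lambda_t-n\varepsilon .$$

**Proof :** Opening a facility cannot increase any entry of the matrix, which gives the first claim.

Write $M=M(S_t)$. The vector $\mu$ is positive, and $\lambda_t\mu-M\mu=\mathbf 1/\|v\|_1$. The expected saving is the sum of the entries of $M\mu$, which is therefore $\lambda_t-n/\|v\|_1$.

Let $z$ be a nonnegative left eigenvector for $r(S_t)$ whose largest entry is 1. Then $(\lambda_t-r(S_t))\,z^Tv=z^T\mathbf 1\ge1$. Hence $\|v\|_1\ge z^Tv\ge1/\varepsilon$. □

## 3 The value of a facility

Throughout this section, fix a facility $i$ and a nonempty set $J$ of cities. Unless stated otherwise, sums over $j$ range over $J$. Write
$$d_j=d(i,j),\qquad \ell_j=\rho\,d_j,\qquad \ell_{\min}=\min_{j\in J}\ell_j .$$
We will define a number $V(S,\lambda)$ that measures what $i$ is worth to $J$ when the set $S$ is open and the price is $\lambda$. Only the four properties in Lemma 6 are needed later.

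### 3.1 A growth process

The following process is used only in the analysis, and does not depend on $S$. It maintains a level $L$ and an *admitted demand* $u_j\in[0,w_j]$ for each $j\in J$.

Initially $L=\ell_{\min}$. The cities with $\ell_j=\ell_{\min}$ are fully admitted, and all others have $u_j=0$. The level *rises* at unit rate. When it reaches $\ell_j$ for a city $j$ not yet admitted, it *pauses* while $u_j$ grows at unit rate from 0 to $w_j$. Tied cities are admitted one after another. A *stage* is any moment after the start, so $L>\ell_{\min}$ at every stage.

At each stage, define
$$N=\sum_ju_j,\qquad A=\sum_ju_j\ell_j,\qquad D=\frac AN,\qquad \Lambda=\sum_jw_j(L-\ell_j)_+=NL-A .$$
The quantity $\Lambda$ is the payment collected by $i$ at level $L$. It is positive, continuous and nondecreasing, and it grows from 0 to infinity. In particular $D<L$. The mean $D$ is nondecreasing, because demand is admitted only at $\ell_j=L>D$.

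Give city $j$ the weight
$$\omega_j=\frac{(L-\ell_j)_+}{L-D}=\frac{N\,(L-\ell_j)_+}{\Lambda}.$$
Then $\sum_jw_j\omega_j=N$, and $\omega_j\ge1$ exactly when $\ell_j\le D$.

The weights evolve as follows, where a prime denotes the right derivative in time.

- **While the level rises,** $N$, $A$ and $D$ are constant. An admitted city has $\omega_j'=(\ell_j-D)/(L-D)^2$, and the other weights remain zero. Also $\sum_jw_j\omega_j'=0$.
- **During a pause,** $L$ and $\Lambda$ are constant, $N'=1$, $A'=L$, and $\omega_j'=\omega_j/N$.

For nonempty $S\subseteq F$, define
$$T(S)=\sum_jw_j\omega_j\big(d(j,S)-d_j\big),$$
$$R=aA-\beta\sum_jw_j\ell_j(\omega_j-1)_+,$$
$$U(S)=T(S)-A-R .$$
We call $R$ the *reserve*. All three quantities are continuous and piecewise smooth in time, so their monotonicity can be checked with right derivatives.

### 3.2 Opening a facility at a fixed price

The next lemma is the only place where the sampling rule meets the geometry. Write $S+s$ for $S\cup\{\pi(s)\}$, and let $J_L=\{j\in J:\ell_j<L\}$.

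**Lemma 3** *At any stage, let $\mu$ be a positive vector indexed by $C$ with $M(S)\mu\le\Lambda\mu$. Then*
$$\sum_{s\in C\setminus J_L}\mu_s\big(T(S)-T(S+s)\big)\le\mu(J_L)\,\big(NL-T(S)\big).\tag{3}$$
*Consequently, $T(S)\le NL$ at every stage with $\Lambda>r(S)$.*

**Proof :** Write $M=M(S)$. For every city $s$,
$$T(S)-T(S+s)=\sum_j\omega_jM_{js}\ge0 .$$
Multiply row $j$ of the inequality $M\mu\le\Lambda\mu$ by $\omega_j$, and sum over $j\in J$. This gives
$$\sum_{s\in C}\mu_s\big(T(S)-T(S+s)\big)\le\Lambda\sum_j\omega_j\mu_j=\sum_{s\in J_L}\mu_s\,N(L-\ell_s).$$
For $s\in J_L$, inequality (2) gives $M_{js}\ge w_j(d(j,S)-d_j-\ell_s)$. Since $\sum_jw_j\omega_j=N$, it follows that
$$T(S)-T(S+s)\ge T(S)-N\ell_s .$$
Subtract these terms from the previous inequality. The terms $N\ell_s$ cancel, leaving (3).

If $\Lambda>r(S)$, then $\mu=(\Lambda I-M)^{-1}\mathbf 1$ meets the hypothesis. The left side of (3) is nonnegative and $\mu(J_L)>0$, so $T(S)\le NL$. □

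### 3.3 Lowering the price

Define
$$Q=\sum_{j:\ \ell_j\le D}w_j\ell_j,\qquad Y=\sum_{j:\ \ell_j\le D}w_j\ell_j\omega_j .$$
Thus $R=aA-\beta(Y-Q)$. Since $D$ is nondecreasing, so is $Q$.

Call a stage *late* if $\Lambda\ge aQ$ holds at that stage and at all subsequent stages. Late stages exist, because $Q$ is bounded while $\Lambda$ tends to infinity.

**Lemma 4**

*(a) At every late stage, $\beta Y\le aNL$.*

*(b) Either every stage is late, or there is a first late stage and $R\ge\Lambda$ at that stage.*

*(c) On the late stages, $R$ is nondecreasing and nonnegative.*

**Proof :** (a) Let $H=\sum_{j:\,\ell_j\le D}w_j$, which is positive. Keeping only these cities in the sum defining $\Lambda$ gives $\Lambda\ge LH-Q$. So $H\le(\Lambda+Q)/L$. By the Cauchy–Schwarz inequality,
$$\sum_{j:\ \ell_j\le D}w_j\ell_j^2\ \ge\ \frac{Q^2}{H}\ \ge\ \frac{LQ^2}{\Lambda+Q}.$$
Therefore
$$Y=\frac N\Lambda\Big(LQ-\sum_{j:\ \ell_j\le D}w_j\ell_j^2\Big)\le NL\,\frac{Q}{\Lambda+Q}.$$
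At a late stage the last fraction is at most $1/(1+a)$. Since $\beta=a(1+a)$, the claim follows.

(b) Suppose some stage is not late, and let $\tau_0>0$ be the infimum of the times of late stages. For each $\tau<\tau_0$, there is a time in $[\tau,\tau_0]$ at which $\Lambda<aQ\le aQ(\tau_0)$. By continuity, $\Lambda(\tau_0)\le aQ(\tau_0)$.

For $\tau>\tau_0$ we have $\Lambda(\tau)\ge aQ(\tau)\ge aQ(\tau_0)$, which gives the reverse inequality. Hence $\Lambda=aQ$ at $\tau_0$, and this stage is late. Using (a) there,
$$R=aA-\beta Y+\beta Q\ \ge\ aA-aNL+(1+a)\Lambda\ =\ \Lambda .$$

(c) While the level rises, $A$ is constant and the weights exceeding 1 decrease, so $R$ does not decrease. During a pause, part (a) gives
$$R'=aL-\beta Y/N\ge0 .$$
If there is a first late stage, nonnegativity now follows from (b). Otherwise every stage is late. Just after the start, $Q=N\ell_{\min}$ while $\Lambda$ is arbitrarily small, so $\ell_{\min}=0$. Then $R=0$ just after the start, and again $R\ge0$ throughout. □

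**Lemma 5** *For fixed $S$, the quantity $U(S)$ is nonincreasing over the late stages with $\Lambda>r(S)$.*

**Proof :** During a pause, Lemmas 3 and 4 give
$$U(S)'=\frac{T(S)}N-L-R'\le0 .$$

Now suppose the level is rising. Put $h_j=d(i,S)+d_j-d(j,S)$. By the triangle inequality, $0\le h_j\le2d_j$. Since $\sum_jw_j\omega_j'=0$,
$$T(S)'=-\sum_jw_j\omega_j'h_j .$$
Using $\beta\ell_j=2d_j$ in the derivative of the reserve, we obtain
$$U(S)'=\sum_{j:\ \ell_j<D}w_j\omega_j'\,(2d_j-h_j)\ -\sum_{j:\ \ell_j>D}w_j\omega_j'\,h_j .$$
In the first sum $\omega_j'<0$, and in the second $\omega_j'\ge0$. Hence $U(S)'\le0$. □

### 3.4 The value and its properties

For $\lambda>0$, consider the first stage at which $\Lambda=\lambda$. Evaluating $U$ at that stage, define
$$V(S,\lambda)=\begin{cases}\max(U(S),0)&\text{if the stage is late,}\\0&\text{otherwise.}\end{cases}$$
We also set $V=0$ when $J$ is empty. The next lemma is trivial in that case.

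**Lemma 6** *Let $S\subseteq F$ be nonempty, and let $\lambda>r(S)$.*

*(a) $0\le V(S,\lambda)\le\lambda$.*

*(b) If $\mu$ is positive and $M(S)\mu\le\lambda\mu$, then*
$$\sum_{s\in C\setminus J}\mu_s\big(V(S,\lambda)-V(S+s,\lambda)\big)\le\mu(J)\big(\lambda-V(S,\lambda)\big).$$

*(c) If $r(S)<\lambda^-\le\lambda$, then $V(S,\lambda^-)\ge V(S,\lambda)$.*

*(d) $V(S,\lambda)\ge\sum_jw_j\big(d(j,S)-c\,d_j\big)$.*

**Proof :** If $V(S,\lambda)=0$, then (a), (b) and (c) follow from the nonnegativity of $V$. So, for these three parts, assume that the stage for $\lambda$ is late and that $V(S,\lambda)=U(S)>0$. Lemma 3, the identity $NL=\lambda+A$, and the bound $R\ge0$ give
$$0\le NL-T(S)=\lambda+A-T(S)\le\lambda-V(S,\lambda).\tag{4}$$
This proves (a).

For (b), we have
$$V(S,\lambda)-V(S+s,\lambda)\le U(S)-U(S+s)=T(S)-T(S+s).$$
The right side is nonnegative, and $J_L\subseteq J$. So (b) follows from (3) and (4).

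For (c), suppose that the stage for $\lambda^-$ is not late. Then there is a first late stage, lying between the stages for $\lambda^-$ and $\lambda$. At that stage, Lemmas 3 and 4(b) give $U(S)\le NL-A-\Lambda=0$. By Lemma 5, $U(S)\le0$ at the stage for $\lambda$ as well, contrary to our assumption. Hence both stages are late, and Lemma 5 gives (c).

For (d), let the price tend to infinity. The stage is eventually late, with all cities admitted, and every $\omega_j$ tends to 1. Thus $U(S)$ tends to
$$\sum_jw_j\big(d(j,S)-d_j\big)-(1+a)\sum_jw_j\ell_j=\sum_jw_j\big(d(j,S)-c\,d_j\big).$$
By (c), $V(S,\lambda)$ is at least this limit. □

## 4 The competitive ratio

### 4.1 Analysis

Fix an integer $k$ with $1\le k<n$, and an optimal solution $(\boldsymbol x,\boldsymbol y)$ of LP (1). The algorithm depends on neither.

For each facility $i$, cut the interval $[0,y_i]$ at the values $x_{ij}$. Each resulting interval is a *piece* $p$. It has a location $i_p=i$, a mass $y_p$ equal to its length, and a set $J_p$ consisting of the cities $j$ for which $[0,x_{ij}]$ contains the interval. If necessary, add a piece with no cities so that the total mass is exactly $k$.

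Let $K_p=\sum_{j\in J_p}w_j\,d(i_p,j)$. Then
$$\sum_{p:\ j\in J_p}y_p=1\quad\text{for every city }j,\qquad\qquad\sum_py_pK_p=\mathrm{LP}(k).\tag{5}$$
Let $V_p$ be the value function of Section 3 for the facility $i_p$ and the set $J_p$.

In each of the first $k$ rounds we cancel one unit of mass. When city $s$ is drawn, we set to zero the masses of all pieces with $s\in J_p$. By (5), this cancels an amount $m_s\le1$. We then cancel a further $1-m_s$ from the other pieces, in any manner.

With $y_p$ denoting the masses left after round $t$, define
$$\Phi_t=\mathrm{cost}(S_t)-\sum_py_p\,V_p(S_t,\lambda_t).$$
No mass remains after round $k$, so $\Phi_k=\mathrm{cost}(S_k)$.

**Lemma 7** $\ E[\Phi_1]\le\big(c-w_{\min}/W\big)\,\mathrm{LP}(k)$.

**Proof :** In this proof $y_p$ denotes the original mass. Let $s$ be the first city drawn. By (5), $m_s=1$, so exactly the pieces with $s\in J_p$ are cancelled. Also by (5),
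$$\mathrm{cost}(S_1)=\sum_py_p\sum_{j\in J_p}w_j\,d(j,S_1).$$
Apply (2) to the cancelled pieces and Lemma 6(d) to the others. This gives
$$\Phi_1\le\sum_{p:\ s\in J_p}y_p\sum_{j\in J_p}w_j\big(d(i_p,j)+\rho\,d(i_p,s)\big)+c\sum_{p:\ s\notin J_p}y_pK_p .$$
Let $W_p$ be the total demand of $J_p$. Since $s$ is drawn with probability $w_s/W$,
$$E[\Phi_1]\le\sum_py_pK_p\Big((1+\rho)\frac{W_p}W+c\Big(1-\frac{W_p}W\Big)\Big).$$
Finally, $c-(1+\rho)=\rho a\ge1$, and $W_p\ge w_{\min}$ whenever $K_p>0$. □

**Lemma 8** *For $1\le t<k$, conditioned on the first $t$ rounds, $E[\Phi_{t+1}]\le\Phi_t+n\varepsilon$.*

**Proof :** Write $S=S_t$ and $\lambda=\lambda_t$, and let $y_p$ be the masses after round $t$. Suppose city $s$ is drawn.

We have $r(S+s)<\lambda_{t+1}\le\lambda$. By Lemma 6(c), replacing $\lambda_{t+1}$ with $\lambda$ in the definition of $\Phi_{t+1}$ gives an upper bound on it. By Lemma 6(a), cancelling the extra mass $1-m_s$ then costs at most $(1-m_s)\lambda$. Therefore
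$$\Phi_{t+1}\le\mathrm{cost}(S+s)-\sum_{p:\ s\notin J_p}y_pV_p(S+s,\lambda)+(1-m_s)\lambda .$$
Subtract $\Phi_t$ and substitute $m_s=\sum_{p:\,s\in J_p}y_p$:
$$\begin{aligned}\Phi_{t+1}-\Phi_t\ \le\ &\lambda-\big(\mathrm{cost}(S)-\mathrm{cost}(S+s)\big)\\&+\sum_{p:\ s\notin J_p}y_p\big(V_p(S,\lambda)-V_p(S+s,\lambda)\big)-\sum_{p:\ s\in J_p}y_p\big(\lambda-V_p(S,\lambda)\big).\end{aligned}$$
Now take the expectation over $s\sim\mu$. By Lemma 2, the first line contributes at most $n\varepsilon$. By Lemma 6(b), each piece contributes at most zero to the second line. □

**Theorem 9** *For every metric instance and every integer $k$ with $1\le k\le|F|$, the ordering produced by Algorithm 1 satisfies*
$$E[\mathrm{cost}(P_k)]\le(2+\sqrt5)\,\mathrm{LP}(k).$$
*If every city is a candidate facility, then*
$$E[\mathrm{cost}(P_k)]\le3\,\mathrm{LP}(k).$$

**Proof :** If $k\ge|\pi(C)|$, then $P_k$ contains a nearest facility of every city, so its cost is at most $\mathrm{LP}(k)$.

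Otherwise $k<n$. Since $P_k\supseteq S_k$, Lemmas 7 and 8 give
$$E[\mathrm{cost}(P_k)]\le E[\Phi_k]\le c\,\mathrm{LP}(k)-\frac{w_{\min}}W\,\mathrm{LP}(k)+n^2\varepsilon .$$
The open balls of radius $\Delta/2$ around the $n$ cities are disjoint, and together they hold facility mass at most $k\le n-1$. So the LP assignments that leave their cities' balls total at least one unit. Hence $\mathrm{LP}(k)\ge w_{\min}\Delta/2$. By the choice of $\varepsilon$, the last two terms sum to at most zero. □

The same ordering therefore serves every uniform facility price, with no loss on the opening cost.

**Corollary 10** *Let $c=3$ if $C\subseteq F$, and $c=2+\sqrt5$ otherwise. For every $z\ge0$ and every nonempty $X\subseteq F$,*
$$E\Big[\min_k\big(\mathrm{cost}(P_k)+zk\big)\Big]\le c\cdot\mathrm{cost}(X)+z|X| .$$

**Proof :** Take $k=|X|$ in Theorem 9, and use $\mathrm{LP}(|X|)\le\mathrm{cost}(X)$. □

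**Remark 11** When $C\subseteq F$, the rounds of the algorithm use only the distances between cities. The factor 3 therefore holds even against solutions that place facilities at arbitrary points of a metric space containing the cities.

### 4.2 Running time

Finding $\pi$ takes $O(n|F|)$ comparisons. Let $d_{\max}$ be the largest distance. Every column of $M(S)$ sums to at most $Wd_{\max}$, so $r(S)\le Wd_{\max}$.

By the third fact in Section 2.2, one linear system decides whether a given $\lambda$ exceeds $r(S)$. Binary search thus finds $\lambda_t$ and $v$ using $O(\log(Wd_{\max}/\varepsilon))$ systems of size $n$. The entries of these systems come directly from the input, so all numbers have polynomial length. Drawing from a rational distribution takes expected polynomial time with fair coins.

**Theorem 12** *Algorithm 1 runs in expected polynomial time. If the demands and distances are integers of at most $B$ bits, it uses $O(n|F|+n^4(B+\log n))$ arithmetic operations and $n$ random draws.*

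### 4.3 Examples

The standard star example shows that no algorithm has a ratio below 2. Take $n$ unit-demand cities as the leaves of a star with unit edges, and let every vertex be a facility. The optimum for $k=n$ is zero. So an ordering with a finite ratio must list all the leaves first, with probability one. Its first facility then costs $2(n-1)$, while the center costs $n$.

When cities are not facilities, the ratio of Algorithm 1 is at least 3. Keep the center of the star as a facility, and replace the facility at each leaf with a private one attached to that leaf by an edge of length $1-\delta$. The first facility opened costs $(1-\delta)+(n-1)(3-\delta)$, while the center still costs $n$.

We do not know whether either bound in Theorem 9 is tight for the algorithm.

## 5 Discussion

In the usual use of Lagrangian relaxation, a price is chosen first and a solution is computed for it. Here the current solution determines the price, as the spectral radius of its savings matrix. The price falls by itself, and each round opens at most one facility. There is no search for the price that yields $k$ facilities, and there are no two solutions to combine.

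Our results do not determine the best ratio for the online median problem. For randomized algorithms it now lies between 2 and 3 when cities are candidate facilities, and between 2 and $2+\sqrt5$ in general. In the first case, two units of our bound come from serving a cluster from one of its own cities, which the star shows to be necessary. The third unit is the reserve of Section 3, and this is the natural place to look for an improvement.

The guarantee holds in expectation for each $k$. It does not say that one outcome is good for all $k$ at once, so the deterministic bound $2+4\sqrt2$ of [4] is not improved. Nor do we improve the approximation factor for a single given $k$.

Finally, the sampling rule makes sense for squared distances, where it would be an alternative to $k$-means++ seeding. The proof of Lemma 3 uses only a bound of the form (2), and such a bound is available there. Lemma 5, however, needs a different reserve. It would be interesting to know what ratio the rule achieves in that setting.

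## References

[1] A. Archer, R. Rajagopalan, and D. B. Shmoys. Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. *Proc. 11th European Symposium on Algorithms*, 2003.

[2] D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. *Proc. 18th ACM-SIAM Symp. on Discrete Algorithms*, 2007.

[3] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[4] M. Chrobak and M. Hurand. Better bounds for incremental medians. *Theoretical Computer Science*, 412:594-601, 2011.

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455-478, 2008.

[6] M. Charikar, S. Guha, E. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Computer and System Sciences*, 65:129-149, 2002.

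[7] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. *Proc. 57th ACM Symp. on Theory of Computing*, 2025.

[8] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 50:795-824, 2003.

[9] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48:274-296, 2001.

[10] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[11] H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.

[12] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. on Computing*, 39:3633-3669, 2010.

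[13] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. on Computing*, 32:816-832, 2003.

[14] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
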